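# Reciprocal Vibrational Control of Cluster Synchronization: Connections with van Dantzig's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrating the connections of an oscillator network can stabilize cluster synchronization without feedback. Existing designs use sinusoids and drive the two directions of a connection differently. We ask what remains possible in undirected Kuramoto networks when the vibrations are *reciprocal*, that is, equal in both directions, and share one waveform. The shape of the waveform turns out to be decisive. In the high-frequency limit, a waveform fails to speed up the synchronization of any cluster if and only if the distribution of its centered primitive solves van Dantzig's problem on characteristic functions. Sinusoids and square waves are of this kind. No waveform that pauses for half of its period is, and one half is sharp. In the same limit, every zero-mean pulse, repeated at a low enough duty cycle and with suitable amplitudes, speeds up every connected cluster with at least four nodes and generic weights. At a fixed frequency, every waveform without time-reversal symmetry speeds up some cluster, with arbitrarily small amplitudes.

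## I. INTRODUCTION

In cluster synchronization, a network splits into groups whose members move in unison. Such patterns are common in neural activity, and their disruption accompanies several brain disorders. Qin, Bassett, and Pasqualetti [1] proposed that deep brain stimulation (DBS) restores them by acting as vibrational control. They showed that fast zero-mean oscillations of the coupling weights can stabilize cluster synchronization of Kuramoto oscillators.

Two modeling choices in [1] look harmless. First, the network is undirected, but the vibration on a connection may differ between its two directions. The triangular design of [1] depends on this freedom, which a gap junction, a spring, or a transmission line does not naturally offer. Second, the vibration is a sinusoid, whereas DBS delivers short charge-balanced pulses separated by long pauses [2].

In this paper, we show that the two choices interact. Once the vibrations are reciprocal, a fast sinusoid never improves the synchronization rate of a cluster, while a sparse pulse train almost always can. We determine exactly which waveforms share the defect of the sinusoid.

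**Related work.** Vibrational control of linear systems goes back to Meerkov [3]. The results closest to ours are [1] and its extensions [4], [5], which give sufficient conditions and designs for sinusoidal vibrations of directed edges. The latter two papers mention other waveforms as possible substitutes but do not analyze them. Time variation of undirected networks is known to slow down diffusion in certain random models [6], and to aid synchronization when the master stability function has suitable curvature [7]. We are not aware of an earlier classification of waveforms.

Van Dantzig asked for the analytic characteristic functions $f$ such that $1/f(it)$ is again a characteristic function. See [8] for the classical theory, and [9] for its relation to the Lee–Yang property. We reach this class through the standard correspondence between positive definite functions and matrix inequalities [10]. Our fixed-frequency result is in the spirit of the symmetry analysis of ratchets [11].

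**Paper contribution.** We obtain three main results for reciprocal vibrations with a common waveform. First, we give a necessary and sufficient condition for a waveform to improve some cluster at high frequency (Theorem 1). It yields consequences for the stability of cluster synchronization, and exact duty-cycle thresholds. Second, we show that at a fixed frequency any lack of time-reversal symmetry is enough to improve some cluster (Theorem 2). Third, we determine which clusters can be improved at high frequency, among those whose Fiedler vector is unique up to scale and takes at least three values (Theorem 3). These conditions hold for generic weights on every connected graph with at least three nodes. By comparison, [1, Lemma 2] gives a necessary condition for improvement, without the reciprocity constraint.

**Notation.** The largest real part of an eigenvalue of $A$ is $\alpha(A)$, and $A\circ B$ is the entrywise product. The mean of a $1$-periodic function is $\langle\cdot\rangle$. We write $\mathbf e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator vector of $S$. An edge $e=\{i,j\}$ has incidence vector $b_e=\mathbf e_j-\mathbf e_i$, with either orientation.

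## II. Problem Formulation and Preliminary

### A. Problem formulation

A *waveform* is a bounded, measurable, $1$-periodic function $w$ that has zero mean and is not zero almost everywhere. We study

$$
\dot\theta_i=\omega_i+\sum_{j=1}^n\Big(a_{ij}+\frac{u_{ij}}{\varepsilon}\,w\Big(\frac t\varepsilon\Big)\Big)\sin(\theta_j-\theta_i), \tag{1}
$$

where $a_{ij}=a_{ji}\ge0$ are the weights and $u_{ij}\in\mathbb R$ are the amplitudes. As in [1], the instantaneous weights are allowed to be negative.

The nodes are partitioned into clusters, each inducing a connected graph with at least two nodes. The cluster synchronization manifold $\mathcal M$ consists of the states that are constant on every cluster.

**Assumption 1** (*Invariance*). Nodes in the same cluster have the same natural frequency and the same total weight to each other cluster.

**Assumption 2** (*Reciprocity*). The amplitudes satisfy $u_{ij}=u_{ji}$, and $u_{ij}=0$ unless $\{i,j\}$ is an edge within a cluster.

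Both assumptions hold throughout, so $\mathcal M$ is invariant. It is *exponentially stable* if there are $C,c>0$ such that $\operatorname{dist}(\theta(t),\mathcal M)\le Ce^{-ct}\operatorname{dist}(\theta(0),\mathcal M)$ for all $\theta(0)$ near $\mathcal M$.

The Jacobian of (1) is symmetric. Along $\mathcal M$ it therefore preserves both the tangent space and its orthogonal complement, the *transverse* space. A solution in $\mathcal M$ is *locked* if its phase differences are constant. A locked solution is *transversally unstable* if its transverse Jacobian without vibrations has a positive eigenvalue.

### B. Preliminary

Consider one cluster, with $m$ nodes and Laplacian $L=\sum_e a_eb_eb_e^\top$. Its linearized internal dynamics on $V=\mathbf 1^\perp$ are

$$
\dot x=\Big(J+\frac1\varepsilon w\Big(\frac t\varepsilon\Big)P\Big)x,\qquad J=-L,\quad P=-\sum_e u_eb_eb_e^\top. \tag{2}
$$

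We regard $J$ and $P$ as symmetric operators on $V$, and call any $P$ of this form *admissible*.

Let $v$ be the primitive of $w$ with $\langle v\rangle=0$. In the coordinates $z=e^{-v(t/\varepsilon)P}x$, the transition matrix over one period is $I+\varepsilon\bar J+O(\varepsilon^2)$, where

$$
\bar J=\big\langle e^{-vP}Je^{vP}\big\rangle \tag{3}
$$

is the averaged matrix of [1]. Hence the largest Floquet exponent of (2) tends to $\alpha(\bar J)$ as $\varepsilon\to0$. Adding a constant to $v$ replaces $\bar J$ by a similar matrix.

In an orthonormal basis with $P=\operatorname{diag}(\nu_1,\dots,\nu_d)$, Eq. (3) reads

$$
\bar J_{k\ell}=J_{k\ell}\,M(\nu_\ell-\nu_k),\qquad M(\xi):=\langle e^{\xi v}\rangle. \tag{4}
$$

**Definition 1** (*Effective and inert waveforms*). A vibration *improves* a cluster if $\alpha(\bar J)<\alpha(J)$. A waveform is *effective* if it improves some cluster with some admissible $P$. Otherwise it is *inert*.

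We use the decay rate because, unlike the Lyapunov-based robustness index of [1], it does not depend on the coordinates. Complete clusters realize every pair of symmetric matrices, up to a shift.

**Lemma 1** (*Realization*). Let $J_0,P_0$ be real symmetric $d\times d$ matrices. For all large $\kappa$, there are a complete cluster with $d+1$ nodes and amplitudes such that $(J,P)=(J_0-\kappa I,P_0)$ in an orthonormal basis.

Indeed, let the columns of $Q$ be an orthonormal basis of $V$. For $i\neq j$, take $a_{ij}=\kappa/(d+1)+(QJ_0Q^\top)_{ij}$ and $u_{ij}=(QP_0Q^\top)_{ij}$.

## III. Reciprocal Vibrations: General Results

A real function $f$ is *positive definite* if every matrix $[f(\nu_\ell-\nu_k)]$ is symmetric and positive semidefinite. By Bochner's theorem, a continuous real $f$ with $f(0)=1$ is positive definite exactly when it is a characteristic function.

**Theorem 1** (*Classification of waveforms*). The following statements are equivalent:

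(i) $w$ is inert;

(ii) $\alpha(\bar J)\ge\alpha(J)$ for all real symmetric matrices $J,P$ of any size;

(iii) $1/M$ is positive definite.

Appendix A contains the proof. The characteristic function of $v$, sampled at a uniformly random time, is $f(t)=M(it)$. Thus (iii) says precisely that the distribution of $v$ solves van Dantzig's problem. In particular, $w$ is effective whenever this distribution is not symmetric.

The next result, proved in Appendix B, carries the dichotomy over to the nonlinear network.

**Corollary 1** (*Stabilization of cluster synchronization*).

(i) Let $w$ be inert, and let $\mathcal M$ contain a transversally unstable locked solution. For any amplitudes and all small $\varepsilon$, the manifold $\mathcal M$ is not exponentially stable.

(ii) Let a vibration improve a cluster. This cluster is part of a two-cluster network in which $\mathcal M$ contains a transversally unstable locked solution, and in which the vibration makes $\mathcal M$ exponentially stable for all small $\varepsilon$.

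(iii) Three copies of the cluster in (ii) can be joined so that some locked solution attracts within $\mathcal M$ but is transversally unstable. Vibrating each copy makes this solution exponentially stable, up to a common rotation, for all small $\varepsilon$.

We now apply Theorem 1 to concrete signals. A *pulse* $p$ is the restriction of a waveform to $[0,1)$. Its *train with duty cycle* $\tau\in(0,1]$ is the waveform equal to $\tau^{-1}p(s/\tau)$ on $[0,\tau)$ and to $0$ on $[\tau,1)$.

**Proposition 1** (*Exact thresholds*).

(i) Sinusoids and square waves are inert.

(ii) A waveform that vanishes on an interval of length $1/2$ is effective. For every $\ell<1/2$, some inert waveform vanishes on an interval of length $\ell$.

(iii) The train of the biphasic pulse, with values $(1,-1)$ on two equal intervals, is effective if and only if $\tau<1$.

(iv) The train of the triphasic pulse, with values $(1,-1,-1,1)$ on four equal intervals, is effective if and only if

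$$
\tau<\Big(1-\min_{y>0}\frac{\sin y}{y}\Big)^{-1}=0.8215\ldots
$$

Appendix C contains the proof. Part (i) holds because all zeros of $M$ are imaginary, which is the Lee–Yang property. That property is not necessary: the inert triphasic trains with $\tau<1$ lack it.

Inertness concerns the limit $\varepsilon\to0$. At a fixed frequency, a second mechanism is available. Call $w$ *reversible* if there is $s_0$ such that $w(s_0-s)=w(s)$ for almost all $s$.

**Theorem 2** (*Irreversible waveforms*). Let $w$ be a waveform that is not reversible, and fix any $\varepsilon,\delta>0$. There are a complete cluster and amplitudes $|u_{ij}|\le\delta$ such that all instantaneous weights stay positive and the largest Floquet exponent of (2) is smaller than $\alpha(J)$.

Appendix D contains the proof.

**Example 1** (*A gain that averaging misses*). Let $v$ sweep linearly across the same interval four times per period, with slopes proportional to $1,-2,3,-4$. Then $v$ is uniformly distributed, as for a square wave, so $w$ is inert. A time reflection preserving $w$ would fix the midpoints of all four sweeps, but a reflection of the circle has only two fixed points. Hence Theorem 2 applies. △

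## IV. Configuring Reciprocal Vibrations

### A. Configuring pulse trains for a given cluster

So far, the cluster was chosen to suit the waveform. We now fix the cluster and vibrate only its existing edges. Assume that the smallest nonzero eigenvalue $\lambda$ of $L$ is simple, and let $\varphi$ be its unit eigenvector, the Fiedler vector.

**Lemma 2** (*Design rule*). Let $P$ be admissible, with simple smallest and largest eigenvalues and corresponding unit eigenvectors $q_-\perp q_+$. Suppose that

$$
(\varphi^\top q_-)(\varphi^\top q_+)(q_-^\top Lq_+)>0. \tag{5}
$$

Then, for every pulse and all large $R$, there is $\tau_0>0$ such that its trains with $\tau<\tau_0$ improve the cluster when applied with the matrix $RP$.

For instance, take disjoint edges $\{i,j\}$ and $\{k,\ell\}$ with $\varphi_i<\varphi_j$ and $\varphi_k<\varphi_\ell$, and drive them with opposite amplitudes. Condition (5) becomes

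$$
a_{jk}+a_{i\ell}>a_{ik}+a_{j\ell}. \tag{6}
$$

Such a pair of edges need not exist; a star has no disjoint edges at all. Nevertheless, (5) can nearly always be met.

**Theorem 3** (*Classification of clusters*). Assume that $\lambda$ is simple and that $\varphi$ takes at least three distinct values. The following statements are equivalent:

(i) some waveform, with suitable amplitudes, improves the cluster;

(ii) every pulse, with suitable amplitudes and all sufficiently small duty cycles, improves the cluster;

(iii) $L$ has at least three distinct nonzero eigenvalues.

In (ii), the amplitudes can be supported on a spanning tree.

**Corollary 2** (*Generic clusters*). No cluster with at most three nodes can be improved. On every connected graph with at least four nodes, statement (ii) of Theorem 3 holds for all positive weights outside a proper algebraic subset.

Appendix E proves these three results.

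### B. A numerical example

Let the cluster be the path $1-2-3-4$ with unit weights, so that $\alpha(J)=\sqrt2-2\approx-0.586$. Its two end edges satisfy (6). Take $u_{12}=2$, $u_{23}=0$, and $u_{34}=-2$. In the basis $(\mathbf e_2-\mathbf e_1)/\sqrt2$, $(-1,-1,1,1)^\top/2$, $(\mathbf e_4-\mathbf e_3)/\sqrt2$,

$$
J=-\frac12\begin{bmatrix}5&-\sqrt2&1\\-\sqrt2&2&-\sqrt2\\1&-\sqrt2&5\end{bmatrix},\qquad P=\operatorname{diag}(-4,0,4).
$$

Use the biphasic pulse with values $(2,-2)$ and duty cycle $\tau=0.02$. With the primitive that vanishes during the pause, (4) holds with $M(\xi)=0.98+0.02\,(e^\xi-1)/\xi$. This gives

$$
\det(zI-\bar J)\approx z^3+6z^2+7.950z+3.533,
$$

whose roots are approximately $-4.364$ and $-0.818\pm0.375i$. The synchronization rate rises by about $40\%$.

Now add a second cluster of two nodes joined with weight $3$. Connect both nodes to every node of the path with weight $0.35$, and let all natural frequencies be equal. As Appendix B shows, the antiphase solution has the transverse eigenvalue $0.7+\alpha(J)>0$. Since $0.7+\alpha(\bar J)<0$, the pulse train makes $\mathcal M$ exponentially stable for small $\varepsilon$. By Corollary 1(i), no choice of reciprocal amplitudes lets a sinusoid or a square wave do so as $\varepsilon\to0$.

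## V. Conclusions

For reciprocal vibrations, the waveform decides whether vibrational control can work at all. At high frequency, the inert waveforms are exactly those that solve van Dantzig's problem, and sparse pulse trains improve generic clusters with four or more nodes. Within this model, the pauses in a DBS signal can therefore matter, and replacing the signal by a sinusoid can reverse the conclusion.

Our results have two main limits. Corollary 1(i) does not cover instabilities that occur only along solutions with drifting inter-cluster phases. Theorem 3 does not cover a multiple $\lambda$ or a two-valued Fiedler vector, and it does not give the largest possible gain.

## Appendix

### A. Proof of Theorem 1

Shifting $J$ by a multiple of $I$ shifts $\bar J$ equally. So (i) and (ii) are equivalent by Lemma 1.

Assume (iii). Then $M$ is even, so $\bar J$ is symmetric. The matrix $C=[1/M(\nu_\ell-\nu_k)]$ is positive semidefinite with unit diagonal. By (4) and the Schur product theorem,

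$$
\alpha(\bar J)I-J=C\circ\big(\alpha(\bar J)I-\bar J\big)\succeq0,
$$

which gives (ii).

Now assume that (iii) fails. There are two cases.

*Case 1: $M$ is even.* Some matrix $C$ as above has a negative eigenvalue. Take $J=-C$ and $P=\operatorname{diag}(\nu_k)$. Then $\bar J=-\mathbf 1\mathbf 1^\top$, so $\alpha(\bar J)\le0<\alpha(J)$.

*Case 2: $M$ is not even.* The odd function $\psi(\xi)=\frac12\log\big(M(\xi)/M(-\xi)\big)$ is not identically zero, and $\psi'(0)=\langle v\rangle=0$. So $\psi$ is not linear and, being continuous, not additive. Choose $\nu_1,\nu_2,\nu_3$ such that

$$
\Delta:=\psi(\nu_2-\nu_1)+\psi(\nu_3-\nu_2)+\psi(\nu_1-\nu_3)\ne0,
$$

and choose $q$ with $1/\cosh\Delta<q<1$. Let $P=\operatorname{diag}(\nu_1,\nu_2,\nu_3)$ and

$$
K=\begin{bmatrix}0&\eta&\eta\\ \eta&-1&-q\\ \eta&-q&-1\end{bmatrix},\qquad
J_{k\ell}=\frac{K_{k\ell}}{\sqrt{M(\nu_\ell-\nu_k)M(\nu_k-\nu_\ell)}}.
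$$

Then $\bar J_{k\ell}=K_{k\ell}\,e^{\psi(\nu_\ell-\nu_k)}$, and

$$
\det(zI-\bar J)=z^3+2z^2+(1-q^2-2\eta^2)z+2\eta^2(q\cosh\Delta-1).
$$

For small $\eta>0$, the Routh–Hurwitz test gives $\alpha(\bar J)<0$. The symmetric matrix $J$ has $J_{11}=0$ and $J_{12}\neq0$, so $\alpha(J)>0$. Thus (ii) fails in both cases. ∎

### B. Proof of Corollary 1

(i) The transverse linearization at the locked solution has the form (2), with a constant symmetric matrix $F$ in place of $J$. Theorem 1(ii) gives $\alpha(\bar F)\ge\alpha(F)>0$, so there is a positive Floquet exponent for small $\varepsilon$. The estimate that defines exponential stability would pass to this linearization, a contradiction.

For the other two parts, fix $\kappa>0$ with $\alpha(\bar J)<-\kappa<\alpha(J)$.

(ii) Add two nodes joined with weight $m\kappa$. Connect both to all $m$ original nodes with weight $\kappa/2$, and take equal natural frequencies. Along a solution in $\mathcal M$ with inter-cluster phase difference $y(t)$, the transverse linearization is

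$$
\dot x_1=\Big(J-\kappa\cos y\,I+\frac1\varepsilon w\Big(\frac t\varepsilon\Big)P\Big)x_1,\qquad
\dot x_2=-m\kappa\Big(2+\frac{\cos y}2\Big)x_2 .
$$

The locked solution $y=\pi$ is transversally unstable because $\alpha(J)+\kappa>0$. The scalar term $-\kappa\cos y$ multiplies solutions of (2) by at most $e^{\kappa t}$. So, for small $\varepsilon$, the linearization decays exponentially, uniformly in $y(\cdot)$. Since $\mathcal M$ is compact, the flow over a large fixed number of periods halves the distance to $\mathcal M$ in a neighborhood of $\mathcal M$. This proves exponential stability.

(iii) Join each node of copy 3 to the corresponding nodes of copies 1 and 2 with weight $6\sigma$. Join every node of copy 1 to every node of copy 2 with weight $2\sigma/m$. Choose the three natural frequencies so that the cluster phases $(-\pi/3,\pi/3,0)$ are stationary. The tangential Jacobian is $S_\parallel$, and the transverse Jacobian is $S_\perp\otimes I+I\otimes J$, where

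$$
S_\parallel=\sigma\begin{bmatrix}-2&-1&3\\-1&-2&3\\3&3&-6\end{bmatrix},\qquad
S_\perp=\sigma\begin{bmatrix}-2&0&3\\0&-2&3\\3&3&-6\end{bmatrix}.
$$

The eigenvalues of $S_\parallel$ are $0,-\sigma,-9\sigma$, with $0$ belonging to the common rotation. Also, $\alpha(S_\perp)=(\sqrt{22}-4)\sigma$. Choose $\sigma$ so that this equals $\kappa$. The largest transverse exponent is $\kappa+\alpha(J)>0$ without vibrations. With vibrations it tends to $\kappa+\alpha(\bar J)<0$ as $\varepsilon\to0$. ∎

### C. Proof of Proposition 1

We use two classical observations; see [8]. If $M$ is even, then it is a nonconstant even entire function of exponential type. Hadamard's theorem gives the nonempty product

$$
M(\xi)=\prod_z(1+\xi^2/z^2), \tag{7}
$$

with one factor for each pair $\pm z$ of zeros of $M(iz)$.

(a) *If $M$ is even and all these $z$ are real, then $w$ is inert.* Each $(1+\xi^2/z^2)^{-1}$ is the characteristic function of a Laplace law, and positive definiteness survives products and limits.

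(b) *If $w$ is inert, then $M$ is even and some $z$ is real.* We use the Lévy–Raikov theorem [12, Th. 7.1.1]: a characteristic function that is analytic at $0$ is analytic in a horizontal strip, and each finite boundary line of the maximal strip has a singularity on the imaginary axis. If no $z$ were real, $1/M$ would thus be entire, contradicting (7).

*Part (i).* Up to a rescaling of $z$, the function $M(iz)$ is the Bessel function of order zero for a sinusoid, and $\sin z/z$ for a square wave. Both have only real zeros, so (a) applies.

*Part (ii).* Suppose that $w$ is inert and vanishes on an interval of length $1/2$. The distribution of $v$ is symmetric and has an atom of mass at least $1/2$. This atom is at $0$, since otherwise the continuous function $v$ would take exactly two values. For real $y$, the set $\{v=0\}$ contributes at least $1$ to $\langle1+\cos yv\rangle$. The times at which $v$ is small and nonzero contribute a further positive amount. So $M(iy)=\langle\cos yv\rangle>0$, contradicting (b).

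Given $\ell<1/2$, choose $q\in(\ell,1-\ell)$ and let $r=1-\ell-q$. Let $v$ rest at $0$ for a time $\ell$, rise to $1$, rest for $q/2$, fall to $-1$, rest for $q/2$, and return to $0$, always moving at the same speed. Then

$$
M(iz)=\ell+q\cos z+r\,\frac{\sin z}{z}.
$$

Its sign at $z=k\pi$ is $(-1)^k$, so it has at least $2k$ real zeros in $(-k\pi,k\pi)$. On the boundary of the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le k\pi$, we have $|\cos z|\ge1$ and $|\tan z|\le2$. For large $k$, Rouché's theorem, applied with $q\cos z$, gives exactly $2k$ zeros in the square. Hence all zeros are real, and (a) applies.

*Part (iii).* For $\tau=1$ the train is a square wave. For $\tau<1$, the only atom of the distribution of $v$ is at an endpoint of its support, so $M$ is not even.

*Part (iv).* Up to a rescaling of $z$, we have $M(iz)=\tau(\sin z+cz)/z$ with $c=(1-\tau)/\tau$. Let $c_*=-\min_{y>0}\sin y/y=0.2172\ldots$. If $c>c_*$, there is no real zero, and $w$ is effective by (b).

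Let $c\le c_*$. A zero $z=a+ib$ satisfies

$$
\sin a\cosh b=-ca,\qquad \cos a\sinh b=-cb.
$$

No zero of $M(iz)$ has $a=0$, so take $a>0$. The first equation gives $(2k-1)\pi\le a\le2k\pi$ for some $k\ge1$. If $b\neq0$, the second gives $|\cos a|\le c$, and then $|b|\le\cosh b\le ca/\sqrt{1-c^2}\le a/4$.

The zeros therefore stay in the disjoint compact regions $\{(2k-1)\pi\le a\le2k\pi,\ |b|\le a/4\}$ as $c$ increases from $0$. By the argument principle, each region contains exactly two, counted with multiplicity. For $k=1$ both are real, because $c\le c_*$.

For $\operatorname{Re}z>0$ and real $\xi$, we have $1+\xi^2/z^2=\exp\big(2\int_0^\infty(1-\cos\xi s)e^{-zs}\,ds/s\big)$. Since $\sum_z a^{-2}<\infty$, Eq. (7) gives

$$
\frac1{M(\xi)}=\exp\Big(-2\int_0^\infty(1-\cos\xi s)\,\frac{H(s)}s\,ds\Big),\qquad H(s)=\sum_ze^{-as}\cos bs .
$$

By the Lévy–Khintchine formula, $1/M$ is a characteristic function provided that $H\ge0$.

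If $\pi s\ge1/2$, the two real zeros of the first region dominate:

$$
H(s)\ge2e^{-2\pi s}-\frac{2e^{-3\pi s}}{1-e^{-2\pi s}}>0,
$$

because $e^{-1/2}+e^{-1}<1$.

If $\pi s<1/2$, at least $1/(4\pi s)$ regions satisfy $2k\pi s\le1$. Each contributes at least $2e^{-1}\cos\frac14$, for a total above $0.17/(\pi s)$. A negative term requires $|b|s>\pi/2$, and hence $as>2\pi$. The absolute values of the negative terms thus sum to at most $2e^{1/2-2\pi}/(1-e^{-2\pi s})<0.01/(\pi s)$. So $H>0$, and $w$ is inert.

Finally, for $c>0$ every real zero has $|z|\le1/c$, so infinitely many zeros are not real. ∎

### D. Proof of Theorem 2

After rescaling time and the weights, we may take $\varepsilon=1$. Let $\check w(t)=w(-t)$.

*Step 1: a correlation detects the direction of time.* For $\gamma_1,\dots,\gamma_k>0$, define

$$
c(w)=\int_{\mathbb R_+^k}e^{-\sum_j\gamma_js_j}\Big\langle\prod_{j=1}^kw(\cdot-s_j-\dots-s_k)\Big\rangle\,ds .
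$$

We claim that $c(w)\ne c(\check w)$ for some $k$ and $\gamma_j$. This is an instance of the fact that higher correlations determine a function up to translation [13], and we include an argument.

If the claim fails, uniqueness of Laplace transforms and periodicity give $\langle\prod_jw(\cdot+t_j)\rangle=\langle\prod_j\check w(\cdot+t_j)\rangle$ for all $k$ and $t_j$. Multiply by $\prod_jw(t_j)$ and integrate over $[0,1]^k$. It follows that the continuous functions $t\mapsto\langle w(t+\cdot)w\rangle$ and $t\mapsto\langle\check w(t+\cdot)w\rangle$ have the same moments. They therefore have the same distribution and the same maximum, $\langle w^2\rangle$. Equality in the Cauchy–Schwarz inequality makes $w$ a translate of $\check w$, a contradiction.

*Step 2: a chain of modes.* Index coordinates by $0,\dots,k$. Let $D=-\operatorname{diag}(0,\gamma_1,\dots,\gamma_k)$, and let $N$ be the adjacency matrix of the path $0-1-\dots-k$. For small $\rho>0$, the system with matrix $D+\rho wN$ has a simple dominant Floquet multiplier $e^\sigma$, with $\sigma=O(\rho)$ real. So

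$$
\dot y=(D-\sigma I+\rho wN)y \tag{8}
$$

has a periodic solution $y=\mathbf e_0+O(\rho)$. For $j\ge1$, with $y_{k+1}=0$,

$$
y_j(t)=\rho\int_0^\infty e^{-(\gamma_j+\sigma)s}\,w(t-s)\,(y_{j-1}+y_{j+1})(t-s)\,ds.
$$

Iterating this identity gives $y_j=O(\rho^j)$ and $\langle y_k\rangle=\rho^kc(w)+O(\rho^{k+1})$.

Replacing $w$ by $\check w$ transposes the monodromy matrix. It thus yields the same $\sigma$ and a periodic solution $\check y$ with the analogous expansion. The function $\zeta(t)=\check y(-t)$ solves the adjoint of (8), so $\zeta^\top y$ is a constant close to $1$. Rescale $\zeta$ so that $\zeta^\top y=1$.

By Step 1, the ratios $\langle y_k\rangle/\langle y_0\rangle$ and $\langle\zeta_k\rangle/\langle\zeta_0\rangle$ differ for all small $\rho>0$. Fix such a $\rho$. Then $\langle y\rangle$ and $\langle\zeta\rangle$ are linearly independent, and we can choose a vector $q$ with $q^\top\langle y\rangle=1$ and $q^\top\langle\zeta\rangle=-1$.

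*Step 3: one more mode.* Let

$$
J_0=\begin{bmatrix}0&\eta q^\top\\ \eta q&D-(\sigma+\eta)I\end{bmatrix},\qquad P_0=\begin{bmatrix}0&0\\0&\rho N\end{bmatrix}.
$$

For $\eta>0$, the symmetric matrix $J_0$ has a zero diagonal entry in a nonzero row, so $\alpha(J_0)>0$.

At $\eta=0$, the system with matrix $J_0+wP_0$ has the semisimple double multiplier $1$, and its other multipliers lie inside the unit circle. Its periodic solutions are spanned by $(1,0)$ and $(0,y)$, with dual adjoint solutions $(1,0)$ and $(0,\zeta)$. By first-order perturbation theory for a semisimple eigenvalue [14, Ch. II], the double multiplier splits into $1+\eta\mu+o(\eta)$, where $\mu$ ranges over the eigenvalues of

$$
\begin{bmatrix}0&q^\top\langle y\rangle\\ \langle\zeta\rangle^\top q&-\langle\zeta^\top y\rangle\end{bmatrix}=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}.
$$

Both have real part $-1/2$. For small $\eta>0$, all Floquet exponents are therefore negative.

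Now apply Lemma 1. The amplitudes are $O(\rho)$ and do not depend on $\kappa$. A small $\rho$ gives $|u_{ij}|\le\delta$, and a large $\kappa$ keeps all instantaneous weights positive. ∎

### E. Proofs of Lemma 2, Theorem 3, and Corollary 2

Let $\Gamma=L-\lambda I$ on $V$. It is positive semidefinite, with kernel $\mathbb R\varphi$.

*Proof of Lemma 2.* Let $v_p(s)=\int_0^sp$. For the train with duty cycle $\tau$, the averaged matrix is similar to

$$
(1-\tau)J+\tau\int_0^1e^{-Rv_pP}Je^{Rv_pP}\,ds.
$$

Since $-\lambda$ is a simple eigenvalue of $J$, we have $\alpha(\bar J)=-\lambda-\tau G(R)+O(\tau^2)$ for fixed $R$, where

$$
G(R)=\int_0^1\varphi^\top e^{-Rv_pP}\,\Gamma\, e^{Rv_pP}\varphi\,ds=\sum_{k,\ell}\varphi_k\varphi_\ell\Gamma_{k\ell}\,\chi\big(R(\nu_\ell-\nu_k)\big).
$$

The sum is written in an orthonormal eigenbasis of $P$, and $\chi(\xi)=\int_0^1\cosh(\xi v_p)\,ds$.

As $R\to\infty$, $R^{-1}\log\chi(R\xi)\to|\xi|\max|v_p|$. So the two terms with the largest $|\nu_\ell-\nu_k|$ dominate. Since $q_-\perp q_+$, their common coefficient is the left side of (5). Thus $G(R)>0$ for large $R$. ∎

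*Proof of Theorem 3.* Clearly (ii) implies (i).

Suppose that (iii) fails. Then $J=-cI+\gamma\varphi\varphi^\top$ for some $c$ and some $\gamma\ge0$. Choose the signs of an orthonormal eigenbasis of $P$ so that $\varphi$ has nonnegative coordinates. Jensen's inequality gives $M\ge1$. By (4), $\bar J+cI\ge\gamma\varphi\varphi^\top\ge0$ entrywise. Monotonicity of the Perron root gives $\alpha(\bar J)\ge\gamma-c=\alpha(J)$, so (i) fails.

It remains to show that (iii) implies (ii). Assume (iii), so that $m\ge4$. Suppose that no $P$ supported on a spanning tree satisfies the hypotheses of Lemma 2. We show that $\Gamma$ is a multiple of the identity on $V\cap\varphi^\perp$, which contradicts (iii).

*Step 1: available eigenvectors.* Fix an edge $e$ and a spanning tree $T$ containing it. The vectors $b_h$, $h\in T$, form a basis of $V$. The dual basis vector $y_h$ is, up to sign, the centered indicator of one side of the cut that $h$ defines in $T$. For $f\ne g$ in $T$, we can choose disjoint sides $S_f,S_g$. Hence $y_f^\top y_g=\pm|S_f||S_g|/m\ne0$.

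Let $f,g$ be distinct edges of $T\setminus\{e\}$, and let $y$ be any unit vector in $W=\operatorname{span}(y_f,y_g)$. Because $y_f^\top y_g\neq0$, the quadratic forms of $b_fb_f^\top$, $b_gb_g^\top$, and $I$ span all quadratic forms on $W$. So some linear combination $P_0$ of the first two agrees, as a form on $W$, with $yy^\top+cI$ for some $c$. Let

$$
P_R=P_0-R\sum_{h\in T\setminus\{e,f,g\}}b_hb_h^\top-R^2\,b_eb_e^\top,\qquad R\to\infty .
$$

Since $P_R/R^2\to-b_eb_e^\top$, the smallest eigenvalue is eventually simple, and $q_-\to b_e/\sqrt2$ up to sign.

Every unit eigenvector $q_+$ for the largest eigenvalue satisfies $q_+^\top P_Rq_+\ge y^\top P_Ry=1+c$. Therefore each limit point of such vectors lies in $W$ and maximizes the form $P_0$ on its unit circle. So it equals $\pm y$. In particular, the largest eigenvalue is eventually simple as well.

By our supposition, (5) fails for $P_R$. Passing to the limit,

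$$
(\varphi^\top b_e)(\varphi^\top y)(y^\top\Gamma b_e)\le0\quad\text{for all }y\in W. \tag{9}
$$

*Step 2: edges give eigenvectors.* Call $e=\{i,j\}$ *sloped* if $\varphi_i\ne\varphi_j$. For a sloped edge, (9) says that the product of the linear forms $\varphi^\top y$ and $y^\top\Gamma b_e$ does not change sign on $W$. The two forms are thus linearly dependent on $W$.

This holds for all pairs $f,g$, so every $2\times2$ minor of the two forms in the basis $\{y_f\}_{f\neq e}$ of $V\cap b_e^\perp$ vanishes. Consequently $\varphi$, $\Gamma b_e$, and $b_e$ are linearly dependent. Put $\hat b_e=b_e-(\varphi^\top b_e)\varphi$. Since $\Gamma b_e\perp\varphi$, we obtain

$$
\Gamma b_e=\Gamma\hat b_e=\gamma_e\hat b_e\quad\text{with }\gamma_e>0,
$$

where $\gamma_e$ is arbitrary if $\hat b_e=0$. At a node $k\notin e$, this equation reads

$$
a_{jk}-a_{ik}=\gamma_e(\varphi_j-\varphi_i)\varphi_k. \tag{10}
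$$

*Step 3: the sloped edges connect all nodes.* A node $k$ on no sloped edge has $\lambda\varphi_k=(L\varphi)_k=0$. If such nodes exist, one of them has a neighbor $i$ that lies on a sloped edge $\{i,j\}$. Then $\varphi_i=\varphi_k=0\ne\varphi_j$, and (10) gives $a_{jk}=a_{ik}>0$. So $\{j,k\}$ is sloped, a contradiction. Hence every node lies on a sloped edge.

Each component $S$ of the graph of sloped edges satisfies $\lambda\mathbf 1_S^\top\varphi=\mathbf 1_S^\top L\varphi=0$. It therefore contains entries of both signs. Suppose there are several components. Take a sloped edge with $\varphi_i<\varphi_j$, and a node $k$ in another component. If $\varphi_k>0$, then (10) gives $a_{jk}>0$, and so $\varphi_j=\varphi_k$. If $\varphi_k<0$, it gives $a_{ik}>0$, and so $\varphi_i=\varphi_k$.

Thus no entry of $\varphi$ is zero, and entries of the same sign in different components are equal. It follows that $\varphi$ takes only two values, which is excluded. So the sloped edges form a connected spanning graph, and their vectors $\hat b_e$ span $V\cap\varphi^\perp$.

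*Step 4: the $\gamma_e$ coincide.* Sort the sloped edges with $\hat b_e\ne0$ into classes according to $\gamma_e$. Suppose there are at least two classes.

Projecting $L\varphi=\lambda\varphi$ onto $\varphi^\perp$ gives $\sum_ea_e(\varphi^\top b_e)\hat b_e=0$. Different classes lie in orthogonal eigenspaces of $\Gamma$, so the sum over each class $F$ vanishes separately. That is,

$$
\sum_{g\in F}a_g(\varphi^\top b_g)\,b_g=\Big(\sum_{g\in F}a_g(\varphi^\top b_g)^2\Big)\varphi .
$$

Hence $\varphi$ sums to zero on every component of the graph with edge set $F$, including isolated nodes.

Let $e=\{i,j\}$, with $\varphi_i<\varphi_j$, belong to a class other than $F$. Then $\hat b_e\perp b_g$ for all $g\in F$, so $\hat b_e$ is constant on these components. Averaging $b_e-(\varphi_j-\varphi_i)\varphi$ over each component gives $\hat b_e=\mathbf 1_{S_j}/|S_j|-\mathbf 1_{S_i}/|S_i|$. Here $S_i$ and $S_j$ are the components of $i$ and $j$, and they differ because $\hat b_e\ne0$. Thus

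$$
(\varphi_j-\varphi_i)\,\varphi=\Big(\mathbf e_j-\frac{\mathbf 1_{S_j}}{|S_j|}\Big)-\Big(\mathbf e_i-\frac{\mathbf 1_{S_i}}{|S_i|}\Big). \tag{11}
$$

Every edge in every class has such a representation.

If $\varphi_i$ and $\varphi_j$ are both nonzero, then $|S_i|,|S_j|\ge2$. By (11), $\varphi$ then has at least two entries of each sign, its maximum is at $j$, and its minimum is at $i$.

Otherwise, one of the two sets is a singleton and the other is the support of $\varphi$. In this case one of the two signs occurs exactly once in $\varphi$. But the support contains an edge of $F$. Its two ends have nonzero entries, so the previous case applies to it, a contradiction.

So the first case always holds. Then $\varphi$ has at least four nonzero entries, no $\hat b_e$ vanishes, and every sloped edge joins a minimum of $\varphi$ to a maximum. By Step 3, $\varphi$ takes only two values, which is excluded.

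There is therefore a single class, and $\Gamma$ is a multiple of the identity on $V\cap\varphi^\perp$. This contradicts (iii). So some $P$ supported on a spanning tree satisfies the hypotheses of Lemma 2, and (ii) follows. ∎

*Proof of Corollary 2.* If $m\le3$, then $J=-cI+\gamma\varphi\varphi^\top$ for some unit vector $\varphi$ and some $\gamma\ge0$. The Perron argument above applies.

Let $m\ge4$. The discriminant of the characteristic polynomial of $L$ on $V$ is a polynomial in the weights, and it is not identically zero. Indeed, put weights $R,R^2,\dots,R^{m-1}$ on a spanning tree and zero elsewhere. By the min–max principle, the $k$th eigenvalue is of exact order $R^k$ as $R\to\infty$. So, outside a proper algebraic set, $L$ has $m-1\geq3$ simple nonzero eigenvalues.

If $\varphi$ takes only two values, then all nodes in one level set have the same total weight to the other. One of the two sets has at least two nodes, and some edge joins the sets. This is therefore a nontrivial linear condition on the weights. There are finitely many bipartitions, so Theorem 3 applies outside a proper algebraic set. ∎
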